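# The Multi-Source Preemptive $SM/G/1/1$ Queue with Packet Errors: Exact Joint Distribution of the Ages of Information at Arbitrary and Peak Instants

Claude

*Autonomous unpublished manuscript*

## Abstract

The Age of Information (AoI) and the Peak AoI (PAoI) measure freshness in status update systems. For a bufferless server shared by $N$ sources, Doğan and Akar found their per-source distributions under Poisson arrivals, phase-type service and a constant preemption matrix. We obtain the *joint* distribution of all $N$ ages, both at an arbitrary instant and at the peaks of a given source. Arrivals may form any finite-state semi-Markov process, service laws are general, packets may be in error, and preemption may depend on the elapsed service time. We require that service starts have finite mean spacing and a single recurrent class of types, and that every source has positive throughput.

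The joint survival function is given by one linear Volterra system, and the joint transform by a finite matrix formula. With Poisson arrivals the system is scalar for every $N$. In the model of Doğan and Akar its solution is a product of $N$ matrix exponentials.

We also prove two results on dependence. Under Poisson arrivals, sources that always preempt have negatively associated ages, and among constant preemption matrices no weaker condition guarantees this for all service laws. When the stationary wait for the next service start is subexponential, the smallest and the largest age have asymptotically equal tails.

## 1 Introduction

A remote monitor can act only on the samples that have reached it. The AoI of a source is the time since the newest such sample was generated [1, 2], and the PAoI is the value of this age immediately before a reception [3]. When sources share a server, their ages are dependent. Per-source distributions then do not determine, for instance, the probability that every source is fresh.

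Doğan and Akar [4, Theorem 1] obtained the per-source AoI and PAoI distributions of the probabilistically preemptive $M/PH/1/1$ queue with packet errors. We strengthen that theorem to the joint distribution and prove it in the following larger model. There are $N$ sources, one server and no waiting room.

- **Arrivals.** Each packet has a type $i$ in a finite set, and type $i$ belongs to source $c(i)$. After a type-$i$ arrival, the next packet has type $j$ and arrives after a time in $du$ with probability $A_{ij}(du)$. Interarrival times are positive and have finite means.
- **Service and errors.** If it is not preempted, a type-$i$ packet holds the server for a time $\Theta\in(0,\infty)$, retransmissions included, and is then either received or lost. The law of $\Theta$ is $B_i$, and $B_i^+\le B_i$ is the part of it that corresponds to reception. These data are drawn independently for each packet.
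- **Preemption.** An arrival at an idle server starts service. A type-$j$ arrival that finds a type-$i$ packet with elapsed service time $u$ replaces it with probability $P_{ij}(u)$, a measurable function of $u$. Otherwise the arrival is dropped. A completion that coincides with an arrival is processed first.

We call this the multi-source preemptive $SM/G/1/1$ queue, where $SM$ stands for semi-Markov. Its inputs include periodic schedules and general renewal streams with randomly assigned sources. They also include marked Markovian arrival processes, and hence independent Markov-modulated or phase-type renewal sources; the type is then the source together with the phase just after the arrival.

The model of [4] is the following special case. Types are sources, $A_{nm}(du)=\lambda_m e^{-\lambda u}du$ with $\lambda=\sum_n\lambda_n$, and $\mathbf P$ is constant. A transmission has a phase-type (PH) law with transform $\varphi_n$, fails with probability $e_n<1$, and after a failure is repeated with probability $r_n$. The transforms of $B_n$ and $B_n^+$ are then
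$$
\frac{(1-e_nr_n)\varphi_n}{1-e_nr_n\varphi_n}\qquad\text{and}\qquad\frac{(1-e_n)\varphi_n}{1-e_nr_n\varphi_n}.
$$

Let $\Delta^{(n)}(t)$ be $t$ minus the arrival time of the last source-$n$ packet received strictly before $t$. We write $\boldsymbol\Delta=(\Delta^{(1)},\dots,\Delta^{(N)})$ for the steady-state age vector, and $\boldsymbol\Phi^{[p]}$ for the age vector at a typical reception of source $p$. The $p$th entry of $\boldsymbol\Phi^{[p]}$ is the PAoI of that source.

Our contributions, all under the steady-state conditions (A1)–(A3) of Section 4, are as follows.

- Theorem 1 gives the laws of $\boldsymbol\Delta$ and $\boldsymbol\Phi^{[p]}$, in the time domain and as transforms. The time-domain formula has no sum over subsets or orderings of the sources.
- For Poisson arrivals, Corollary 1 reduces the problem to one scalar equation and gives the transform of the largest age as a single integral. Corollary 2 solves that equation explicitly for the model of [4].
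- For Poisson arrivals, Theorem 2 identifies exactly the constant preemption matrices under which a given set of ages is negatively associated for all service laws.
- Theorem 3 characterizes when the ages have exponential moments, and gives their exact tails in the subexponential case.

Section 2 reviews earlier work and Section 3 states the tools we use. Section 4 develops the analytical model. Section 5 checks it against known formulas and studies the effect of preemption. Section 6 concludes.

## 2 Related Work

### 2.1 Single-source Queueing Models

A general relation between the AoI, PAoI and delay distributions is established in [5]. The reference [6] treats the $PH/PH/1/1$ queue with probabilistic preemption through fluid queues. Bufferless queues with general interarrival and service times are studied in [7, 8]. The use of Palm calculus and embedded renewal structure for AoI, which we follow, is found in [8].

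### 2.2 Multi-source Queueing Models

Mean ages under global preemption are derived in [9, 10], and under self preemption with errors in [11]. The fluid-queue analysis of [4] covers every constant preemption matrix.

For general service times and Poisson arrivals, per-source moment generating functions are known under global, self and no preemption [12], and under probabilistic self preemption [13]. The recent work [14] lets self preemption depend on the elapsed service time. It obtains mean values and excludes preemption across sources. A per-source distribution with Markov-modulated interference and exponential service is computed in [15].

The work closest to ours on joint distributions is that of Jiang and Miyoshi [16]. They prove a general Palm identity for the joint transform, evaluate it for Poisson arrivals, general service and global preemption, and study the correlation coefficient of two sources. Our proof of Theorem 1(iii) uses their device of ordering the sources by age. Abd-Elmagid and Dhillon [17] obtain joint moment generating functions for systems driven by a finite Markov chain.

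To our knowledge, even the marginal distributions were not available for general service times and a general preemption matrix.

## 3 Preliminaries

Vectors and matrices are set in bold, and inequalities between vectors hold entrywise. We write $\mathbf I$ for the identity matrix, $\mathbf 1$ for a column of ones and $1\{\cdot\}$ for an indicator. Convolution is denoted by $*$ and follows the rules of matrix multiplication. For a measure $\mu$ on $[0,\infty)$, we put $\hat\mu(s)=\int e^{-su}\mu(du)$. A function is identified with the measure having it as density.

### 3.1 Markov Renewal Processes

Consider a finite-state Markov renewal process with epochs $t_k$, states $i_k$ and kernel $\mathbf K$ on $(0,\infty)$, whose steps may carry marks. Let $E_i$ and $\Pr_i$ refer to the initial condition $t_0=0$, $i_0=i$. Suppose that $m_i=E_i[t_1]<\infty$ and that $\hat{\mathbf K}(0)$ has a single recurrent class. Define the row vector $\boldsymbol\nu$ by
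$$
\boldsymbol\nu\hat{\mathbf K}(0)=\boldsymbol\nu,\qquad \sum_i\nu_im_i=1. \tag{1}
$$

The process has a stationary ergodic version on the real line [18, 19]. Let $\omega_k$ collect the states, marks and step lengths from step $k$ onward. For measurable $F\ge0$, the Campbell–Mecke formula reads
$$
E\sum_kF(t_k,\omega_k)=\sum_i\nu_i\int_{\mathbb R}E_i[F(t,\omega_0)]\,dt. \tag{2}
$$
The stationary wait for the next epoch has the tail
$$
\psi(x)=\sum_i\nu_i\int_x^\infty {\Pr}_i\{t_1>u\}\,du. \tag{3}
$$
Given the state at that epoch, the subsequent evolution is independent of the wait.

### 3.2 Negative Association

Random variables are *negatively associated* if any two bounded increasing functions of disjoint subfamilies have nonpositive covariance [20]. It suffices to check this for indicators of decreasing events.

For $\mathcal A,\mathcal A'\subset[0,1]^d$, a point belongs to $\mathcal A\,\square\,\mathcal A'$ if there are two disjoint sets of coordinates such that its values on the first force $\mathcal A$ and its values on the second force $\mathcal A'$. For Borel sets and the uniform measure,
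$$
\Pr(\mathcal A\,\square\,\mathcal A')\le\Pr(\mathcal A)\Pr(\mathcal A'). \tag{4}
$$
This is the van den Berg–Kesten–Reimer inequality [21], in the form of [22, Theorem 3]. Its connection with negative association is well known; see [23].

### 3.3 Subexponential Distributions

A law on $[0,\infty)$ with tail $\psi$ is *subexponential* if the sum of two independent copies has tail asymptotic to $2\psi$. We use three properties of such a law [24, Chapter 3].

- **(S1)** $\psi(x-1)\sim\psi(x)$.
- **(S2)** If independent nonnegative variables have tails $(a+o(1))\psi$ and $(b+o(1))\psi$, with $a,b\ge0$, then their sum has tail $(a+b+o(1))\psi$.
- **(S3)** If $Y_1,Y_2,\dots$ are i.i.d. and nonnegative with tail $O(\psi)$, then for each $\epsilon>0$ there is $C$ such that $\Pr\{Y_1+\dots+Y_j>x\}\le C(1+\epsilon)^j\psi(x)$ for all $j$ and $x$.

## 4 Analytical Model for the Multi-source Preemptive $SM/G/1/1$ Queue

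We number only the packets that enter service. Packet $k$ starts at $t_k$ and has type $i_k$. Let $\chi_k=1$ if it is *successful*, that is, received by the monitor, and $\chi_k=0$ otherwise. A successful packet spends a time $D_k>0$ in service, and
$$
t_k+D_k\le t_{k+1}. \tag{5}
$$
Every start is an arrival epoch at which a new service begins. Hence $(t_k,i_k)$ is a Markov renewal process with marks $(\chi_k,D_k)$. We need three of its characteristics:

- $K_{ij}(du)=\Pr_i\{t_1\in du,\ i_1=j\}$;
- $K^+_{ij}(du)=\Pr_i\{t_1\in du,\ i_1=j,\ \chi_0=1\}$;
- $G_i(du)=\Pr_i\{D_0\in du,\ \chi_0=1\}$, collected in a column vector $\mathbf G$.

To express these through the model data, start a type-$i$ service at time $0$, and let every later arrival toss its preemption coin as if this service never ended. Let $L_{ij}(da)$ be the expected number of type-$j$ arrivals in $da$, the initial one included, for which no coin in $(0,a]$ has called for preemption. Then
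$$
L_{ij}(da)=1\{i=j\}\,\delta_0(da)+(1-P_{ij}(a))\sum_l(L_{il}*A_{lj})(da),
$$
and $L_{ij}$ is the sum of the series obtained by iterating this equation. For two consecutive arrivals at $a<u$, put
$$
M_{ij}(da,du)=\sum_lL_{il}(da)\,A_{lj}(du-a).
$$
The arrival at $u$ is the next start if the service ends in $(a,u]$, or if the service is still running and the arrival preempts it. Therefore, for a Borel set $\Gamma$,
$$
\begin{aligned}
K_{ij}(\Gamma)&=\iint1\{u\in\Gamma\}\big[B_i((a,u])+P_{ij}(u)B_i((u,\infty))\big]M_{ij}(da,du),\\
K^+_{ij}(\Gamma)&=\iint1\{u\in\Gamma\}\,B_i^+((a,u])\,M_{ij}(da,du),\\
G_i(\Gamma)&=\sum_j\iint B_i^+((a,u]\cap\Gamma)\,M_{ij}(da,du).
\end{aligned} \tag{6}
$$

From now on we assume the following, with $\boldsymbol\nu$ given by (1).

- **(A1)** $E_i[t_1]<\infty$ for every $i$.
- **(A2)** $\hat{\mathbf K}(0)$ has a single recurrent class.
- **(A3)** Every source has positive throughput $\theta_n=\sum_{i:c(i)=n}\nu_i\hat G_i(0)$.

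For Poisson arrivals with $\lambda_n>0$ and $B_n^+\ne0$ for all $n$, conditions (A2) and (A3) are automatic, since a packet can be received before the next arrival. In that case (A1) says only that a packet occupies the server for a finite mean time. In particular, all three conditions hold in the model of [4].

We treat AoI and PAoI together by means of an *observation measure* $O$.

- For $\mathbf Z=\boldsymbol\Delta$, let $O$ be Lebesgue measure.
- For $\mathbf Z=\boldsymbol\Phi^{[p]}$, let $O$ put mass $1/\theta_p$ at each reception of source $p$.

In the stationary regime $O$ has unit intensity, and the steady-state law is
$$
\Pr\{\mathbf Z\in\Gamma\}=E\int_{(0,1]}1\{\boldsymbol\Delta(t)\in\Gamma\}\,O(dt). \tag{7}
$$
By ergodicity, this is a long-run fraction of time or of source-$p$ receptions. With Poisson arrivals, receptions are regeneration points with absolutely continuous cycle lengths, so (7) agrees with the limits used in [4].

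Finally, define
$$
\mathbf H=\mathbf K^+*\sum_{k\ge0}\mathbf K^{*k},\qquad\text{so that}\qquad \hat{\mathbf H}=\hat{\mathbf K}^+(\mathbf I-\hat{\mathbf K})^{-1}\quad(\operatorname{Re}s>0).
$$
The inverse exists because the absolute row sums of $\hat{\mathbf K}(s)$ are less than one. Define also
$$
\mathbf f(dy)=\begin{cases}\mathbf G([0,y))\,dy,&\mathbf Z=\boldsymbol\Delta,\\ \theta_p^{-1}(\mathbf H*\mathbf J_p\mathbf G)(dy),&\mathbf Z=\boldsymbol\Phi^{[p]}.\end{cases}
$$
Here $\mathbf J_{\mathcal S}$ is the diagonal matrix with entries $1\{c(i)\in\mathcal S\}$, and $\mathbf J_n=\mathbf J_{\{n\}}$. For a threshold vector $\mathbf x$, let $\mathbf J_{\mathbf x}$ be the operator that restricts the $i$th entry of a vector of measures to $[0,x_{c(i)}]$.

**Theorem 1.** *Assume (A1)–(A3), and let $\mathbf Z$ be $\boldsymbol\Delta$ or $\boldsymbol\Phi^{[p]}$.*

*(i) For $\mathbf x\in[0,\infty)^N$, the Volterra equation*
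$$
\mathbf w=\mathbf f-\mathbf H*(\mathbf J_{\mathbf x}\mathbf w) \tag{8}
$$
*has a unique locally finite solution. It equals $\sum_{k\ge0}(-1)^k\mathbf f_k$, where $\mathbf f_0=\mathbf f$ and $\mathbf f_{k+1}=\mathbf H*(\mathbf J_{\mathbf x}\mathbf f_k)$. Moreover,*
$$
\Pr\{\mathbf Z>\mathbf x\}=1-\sum_i\nu_i\,w_i([0,x_{c(i)}]). \tag{9}
$$

*(ii) For a nonempty set $\mathcal S$ of sources and $\operatorname{Re}s>0$, the inverse $\mathbf R_{\mathcal S}(s)=(\mathbf I+\hat{\mathbf H}(s)\mathbf J_{\mathcal S})^{-1}$ exists, and*
$$
E\big[e^{-s\min_{n\in\mathcal S}Z_n}\big]=\boldsymbol\nu\,\mathbf J_{\mathcal S}\,\mathbf R_{\mathcal S}(s)\,\hat{\mathbf f}(s). \tag{10}
$$
*The choice $\mathcal S=\{p\}$ gives the AoI and the PAoI of source $p$.*

*(iii) If $|\mathcal S|=d$ and $\operatorname{Re}s_n>0$ for $n\in\mathcal S$, then*
$$
E\big[e^{-\sum_{n\in\mathcal S}s_nZ_n}\big]=\sum_{(n_1,\dots,n_d)}\boldsymbol\nu\Big[\prod_{a=1}^{d-1}\mathbf J_{n_a}\mathbf R_{\mathcal S_a}(z_a)\hat{\mathbf H}(z_a)\Big]\mathbf J_{n_d}\mathbf R_{\mathcal S}(z_d)\hat{\mathbf f}(z_d). \tag{11}
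$$
*The sum runs over the orderings of $\mathcal S$, the product is taken from left to right, $\mathcal S_a=\{n_1,\dots,n_a\}$, and $z_a=s_{n_1}+\dots+s_{n_a}$.*

*Proof.* By the Markov renewal property and (5),
$$
H_{ij}(du)=E_i\Big[\chi_0\sum_{k\ge1}1\{i_k=j,\ t_k\in du\}\Big],\qquad f_i(dy)=E_i\big[\chi_0\,1\{D_0<y\}\,O(dy)\big].
$$

*(i)* Call packet $k$ *fresh at $t$* if $\chi_k=1$ and $t_k+D_k<t\le t_k+x_{c(i_k)}$. Then $\boldsymbol\Delta(t)>\mathbf x$ exactly when no packet is fresh at $t$. Only finitely many packets are fresh at a given time. The classical last-exit decomposition therefore gives
$$
1\{\text{no packet is fresh at }t\}=1-\sum_k1\{k\text{ is fresh at }t\text{ and no later packet is}\}. \tag{12}
$$
Define
$$
w_i(dy)=E_i\big[\chi_0\,1\{D_0<y\}\,1\{\text{no packet }k\ge1\text{ is fresh at }y\}\,O(dy)\big], \tag{13}
$$
so that $0\le\mathbf w\le\mathbf f$.

Consider the $k$th term of the sum in (12), multiplied by $O(dt)$. This random measure is carried by $(t_k,\infty)$. By (5), no earlier packet is received in that interval, so the measure depends only on $t_k$ and $\omega_k$. Given the history up to $t_k$, with $i_k=j$, its expectation is $(\mathbf J_{\mathbf x}\mathbf w)_j$ shifted by $t_k$.

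Now insert (12), restricted to packets $k\ge1$, into (13). If $\chi_0=1$ and packet $k\ge1$ is fresh at $y$, then $D_0\le t_k<y$. The factor $1\{D_0<y\}$ can thus be dropped from the subtracted terms, and summing them over $k$ gives (8).

Next, insert (12) into (7) and apply (2):
$$
1-\Pr\{\mathbf Z>\mathbf x\}=\sum_j\nu_j\int_{\mathbb R}dt\int_{[0,x_{c(j)}]}1\{0<t+y\le1\}\,w_j(dy).
$$
Integrating over $t$ gives (9).

It remains to prove uniqueness and the series expansion. The measure $\mathbf H$ has no mass at zero, so $\hat{\mathbf H}(s)\to\mathbf 0$ as $s\to\infty$. Given $\epsilon\in(0,1)$, choose $s$ with $\|\hat{\mathbf H}(s)\|_\infty\le\epsilon$. Then
$$
\|\mathbf H^{*k}([0,y])\|_\infty\le e^{sy}\epsilon^k .
$$
If (8) is iterated $k$ times for any locally finite signed solution, the remainder therefore tends to zero in total variation on bounded intervals. Hence every such solution equals the stated series.

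*(ii)* We have
$$
\det(\mathbf I+\hat{\mathbf H}\mathbf J_{\mathcal S})=\det(\mathbf I+\mathbf J_{\mathcal S}\hat{\mathbf H})=\frac{\det\big(\mathbf I-(\hat{\mathbf K}-\mathbf J_{\mathcal S}\hat{\mathbf K}^+)\big)}{\det(\mathbf I-\hat{\mathbf K})}.
$$
The kernel $\mathbf K-\mathbf J_{\mathcal S}\mathbf K^+$ lies between $\mathbf 0$ and $\mathbf K$. Its transform has absolute row sums less than one, so the determinant is nonzero.

Let $\mathbf w^{\mathcal S}$ be the measure (13) with $x_n=\infty$ for $n\in\mathcal S$ and $x_n=0$ otherwise. The derivation of (8) still applies, since under $\Pr_i$ only finitely many packets start before $y$. As $\mathbf w^{\mathcal S}$ has no mass at zero, we get
$$
\mathbf w^{\mathcal S}=\mathbf f-\mathbf H*\mathbf J_{\mathcal S}\mathbf w^{\mathcal S},\qquad\text{hence}\qquad\hat{\mathbf w}^{\mathcal S}=\mathbf R_{\mathcal S}\hat{\mathbf f}.
$$
Replacing the infinite thresholds by $x$ does not change (13) on $[0,x]$. Thus (9) gives
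$$
\Pr\{\min_{n\in\mathcal S}Z_n\le x\}=\boldsymbol\nu\mathbf J_{\mathcal S}\mathbf w^{\mathcal S}([0,x]),
$$
and (10) follows.

*(iii)* Define $\mathbf H^{\mathcal S}$ like $\mathbf H$, but count packet $k$ only if none of the packets $1,\dots,k-1$ is a successful packet from $\mathcal S$. Classifying the omitted terms by the last such packet gives
$$
\mathbf H^{\mathcal S}=\mathbf H-\mathbf H*\mathbf J_{\mathcal S}\mathbf H^{\mathcal S},\qquad\text{hence}\qquad\hat{\mathbf H}^{\mathcal S}=\mathbf R_{\mathcal S}\hat{\mathbf H}.
$$

The ages are finite by (A3) and ergodicity. They are distinct because start times are distinct. At each time $t$, exactly one ordering therefore satisfies $\Delta^{(n_1)}(t)>\dots>\Delta^{(n_d)}(t)$. This ordering and the packets $k_1<\dots<k_d$ that determine the ages are characterized by three conditions:

- each $k_a$ is a successful packet of source $n_a$;
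- for $a<d$, no successful packet from $\mathcal S_a$ lies strictly between $k_a$ and $k_{a+1}$;
- packet $k_d$ is received before $t$, and no later packet from $\mathcal S$ is.

For these packets,
$$
\sum_{n\in\mathcal S}s_n\Delta^{(n)}(t)=\sum_{a<d}z_a(t_{k_{a+1}}-t_{k_a})+z_d(t-t_{k_d}).
$$
In (7), sum over all orderings and all $k_1<\dots<k_d$. Apply (2) at $k_1$ and the Markov renewal property at $k_2,\dots,k_d$. The first start contributes $\boldsymbol\nu$. The interval from $k_a$ to $k_{a+1}$ contributes $\mathbf J_{n_a}\hat{\mathbf H}^{\mathcal S_a}(z_a)$. The final interval contributes $\mathbf J_{n_d}\hat{\mathbf w}^{\mathcal S}(z_d)$. This proves (11) for positive $s_n$, and analytic continuation gives the general case. ∎

We now specialize to Poisson arrivals, with types equal to sources. The probability that no preemption is called for during $u$ time units of a source-$n$ service is $e^{-\Lambda_n(u)}$, where $\Lambda_n(u)=\sum_m\lambda_m\int_0^uP_{nm}(a)\,da$. Consequently $G_n(du)=e^{-\Lambda_n(u)}B_n^+(du)$, and
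$$
\hat K_{nm}(s)=\frac{\lambda_m}{s+\lambda}\int e^{-su-\Lambda_n(u)}B_n(du)+\lambda_m\int_0^\infty e^{-su-\Lambda_n(u)}P_{nm}(u)B_n((u,\infty))\,du .
$$
Let $h_n(t)\le\lambda_n$ be the density of source-$n$ starts at time $t$ when the server is idle at time $0$. Its transform is given by
$$
[\hat h_1,\dots,\hat h_N]=\frac{[\lambda_1,\dots,\lambda_N]}{s+\lambda}\,(\mathbf I-\hat{\mathbf K})^{-1}.
$$
Put $b\equiv1$ for $\mathbf Z=\boldsymbol\Delta$, and $b=\theta_p^{-1}\,h_p*G_p$ for $\mathbf Z=\boldsymbol\Phi^{[p]}$. Also put
$$
\eta_n=\hat h_n\hat G_n,\qquad \eta=\sum_n\eta_n,\qquad \gamma_n=\frac{\eta_n}{1+\eta}.
$$

**Corollary 1.** *For Poisson arrivals, let $v$ be the unique locally bounded solution of the scalar equation*
$$
v(y)=b(y)-\sum_{n=1}^N\int_0^{\min(y,x_n)}h_n(y-z)\,(G_n*v)(z)\,dz. \tag{14}
$$
*Then*
$$
\Pr\{\mathbf Z>\mathbf x\}=1-\sum_{n=1}^N\nu_n\int_0^{x_n}(G_n*v)(z)\,dz. \tag{15}
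$$
*With all transforms evaluated at $s$, where $\operatorname{Re}s>0$,*
$$
E\big[e^{-s\min_{n\in\mathcal S}Z_n}\big]=\frac{\hat b\,\sum_{n\in\mathcal S}\nu_n\hat G_n}{1+\sum_{n\in\mathcal S}\eta_n}, \tag{16}
$$
$$
E\big[e^{-s\max_nZ_n}\big]=\frac{\hat b}{1+\eta}\int_0^\infty e^{-t}\sum_{n=1}^N\nu_n\hat G_n\prod_{m\ne n}\big(e^{t\gamma_m}-1\big)\,dt. \tag{17}
$$

*Proof.* A reception leaves the server idle, so $H_{nm}=G_n*h_m$ and $f_n=G_n*b$. The sum in (14) is at most $\lambda\int_0^y\sup_{[0,z]}|v|\,dz$ in absolute value, so Picard iteration gives a unique locally bounded solution. Convolving (14) with $G_n$ shows that $w_n=G_n*v$ solves (8). This proves (15).

The matrix $\hat{\mathbf H}$ has rank one, and $\mathbf R_{\mathcal S}\hat{\mathbf G}=\hat{\mathbf G}/(1+\sum_{n\in\mathcal S}\eta_n)$. Hence (10) becomes (16).

For (17) we use the Poissonization familiar from the coupon collector problem [25]. Starting from an idle server, let $C$ be the first reception time, and put
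$$
\gamma_n'=E[e^{-sC};\ \text{that reception is from source }n].
$$
Since $\eta_n$ is the transform of the density of source-$n$ receptions, renewal at $C$ gives $\eta_n=\gamma'_n+\eta_n\sum_m\gamma'_m$. It follows that $\gamma'_n=\gamma_n$, and so $\sum_n|\gamma_n|<1$. Therefore
$$
\frac{1+\eta}{1+\sum_{n\in\mathcal S}\eta_n}=\frac1{1-\sum_{m\notin\mathcal S}\gamma_m}=\int_0^\infty e^{-t}\prod_{m\notin\mathcal S}e^{t\gamma_m}\,dt .
$$
Substitute this and (16) into the expectation of the inclusion–exclusion identity
$$
e^{-s\max_nZ_n}=\sum_{\mathcal S\ne\emptyset}(-1)^{|\mathcal S|-1}e^{-s\min_{n\in\mathcal S}Z_n}.
$$
For fixed $n$, the signed sum of the products over all $\mathcal S\ni n$ is $\prod_{m\ne n}(e^{t\gamma_m}-1)$. This gives (17). ∎

Consider next the model of [4]. Transmissions of source $n$ have the law $PH(\boldsymbol\sigma_n,\mathbf S_n)$ of order $\ell_n$, and $\ell_T=\sum_n\ell_n$. The server is either idle or in one of these phases, so its state is a Markov chain of order $\ell_T+1$.

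Let $\mathbf Q$ be the generator of this chain, $\boldsymbol\pi$ its stationary vector, and $\boldsymbol\alpha$ the indicator row vector of the idle state. Let the column vector $\boldsymbol\beta_n$ equal $\lambda_n$ at the idle state and $\lambda_nP_{mn}$ at the phases of source $m$. Put
$$
\boldsymbol\tau_n=-(1-e_n)\mathbf S_n\mathbf 1,\qquad \mathbf T_n=\mathbf S_n-e_nr_n\mathbf S_n\mathbf 1\boldsymbol\sigma_n-\sum_m\lambda_mP_{nm}\,\mathbf I .
$$
For $\mathbf Z=\boldsymbol\Delta$, let $\mathbf b=\mathbf 1$. For $\mathbf Z=\boldsymbol\Phi^{[p]}$, let $\mathbf b$ equal $\boldsymbol\tau_p/\theta_p$ on the phases of source $p$ and zero elsewhere. Finally, define the matrices of order $2\ell_T+1$
$$
\mathbf W_k=\begin{bmatrix}\mathbf Q&-1\{k\le1\}\boldsymbol\beta_1\boldsymbol\sigma_1&\cdots&-1\{k\le N\}\boldsymbol\beta_N\boldsymbol\sigma_N\\ \boldsymbol\tau_1\boldsymbol\alpha&\mathbf T_1&&\mathbf 0\\ \vdots&&\ddots&\\ \boldsymbol\tau_N\boldsymbol\alpha&\mathbf 0&&\mathbf T_N\end{bmatrix}.
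$$

**Corollary 2.** *In the model of [4], number the sources so that $0\le x_1\le\dots\le x_N$. Then*
$$
\Pr\{\mathbf Z>\mathbf x\}=[\boldsymbol\pi,\mathbf 0]\;e^{\mathbf W_N(x_N-x_{N-1})}\cdots e^{\mathbf W_2(x_2-x_1)}\,e^{\mathbf W_1x_1}\begin{bmatrix}\mathbf b\\ \mathbf 0\end{bmatrix}. \tag{18}
$$

*Proof.* In this model,
$$
h_n(t)=\boldsymbol\alpha e^{\mathbf Qt}\boldsymbol\beta_n,\qquad b(t)=\boldsymbol\alpha e^{\mathbf Qt}\mathbf b,\qquad G_n(du)=\boldsymbol\sigma_ne^{\mathbf T_nu}\boldsymbol\tau_n\,du,
$$
and $\nu_n=\boldsymbol\pi\boldsymbol\beta_n$, $\boldsymbol\pi\mathbf b=1$. Define
$$
\boldsymbol\zeta_n(y)=\int_0^ye^{\mathbf T_n(y-z)}\boldsymbol\tau_nv(z)\,dz,
$$
$$
\boldsymbol\xi(y)=e^{\mathbf Qy}\mathbf b-\sum_n\int_0^{\min(y,x_n)}e^{\mathbf Q(y-z)}\boldsymbol\beta_n\boldsymbol\sigma_n\boldsymbol\zeta_n(z)\,dz .
$$
Then $\boldsymbol\sigma_n\boldsymbol\zeta_n=G_n*v$. Equation (14) says that $v=\boldsymbol\alpha\boldsymbol\xi$, and (15) says that $\Pr\{\mathbf Z>\mathbf x\}=\boldsymbol\pi\boldsymbol\xi(x_N)$.

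The stacked vector $(\boldsymbol\xi,\boldsymbol\zeta_1,\dots,\boldsymbol\zeta_N)$ is continuous and starts at $(\mathbf b,\mathbf 0)$. With $x_0=0$, differentiation shows that on $(x_{k-1},x_k)$ it solves the linear differential equation with matrix $\mathbf W_k$. This gives (18). ∎

**Remark.** If only source $p$ has a positive threshold, the vectors $\boldsymbol\zeta_n$ with $n\ne p$ can be deleted. One matrix exponential of order $\ell_T+\ell_p+1$ remains. We thus recover the distributions of [4, Theorem 1] in a representation of the same order.

**Remark.** A value of the joint survival function in (18) costs $N$ matrix exponentials of order $2\ell_T+1$. By comparison, the joint transform in [16, Theorem 2], like (11), is a sum of $N!$ terms. The product form of (18) resembles that of the multivariate phase-type laws of [26].

## 5 Examples and Applications

### 5.1 Validation with Existing Results

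All numbers below are evaluations of closed-form expressions.

Under Poisson arrivals, global preemption and no errors, we have $h_n=\nu_n=\lambda_n$ and $\hat G_n(s)=\hat B_n(s+\lambda)$. For $\mathbf Z=\boldsymbol\Delta$, formula (11) becomes
$$
\sum_{(n_1,\dots,n_N)}\ \prod_{a=1}^N\frac{\lambda_{n_a}\hat B_{n_a}(z_a+\lambda)}{z_a+\sum_{m\in\mathcal S_a}\lambda_m\hat B_m(z_a+\lambda)},
$$
which is [16, Theorem 2].

Next take Poisson arrivals, self preemption, exponential service of rate $\mu$, error probability $e$ and no retransmissions. Write $\rho_n=\lambda_n/\mu$ and $\rho=\lambda/\mu$. A source-$n$ arrival is accepted unless another source is in service, so
$$
h_n(t)=\lambda_n\Big[1-\frac{\rho-\rho_n}{1+\rho}\big(1-\exp(-(\lambda+\mu)t)\big)\Big],\qquad \hat G_n(s)=\frac{(1-e)\mu}{s+\lambda_n+\mu}.
$$
Expanding (16) at $s=0$ gives
$$
E[\Delta^{(n)}]=\frac{1+\rho}{(1-e)\lambda_n}+\frac{\rho-\rho_n}{(1+\rho_n)(\lambda+\mu)}.
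$$
For arrival rates $(1,2,3)$ this yields the values below, which agree with [4, Table 2] in every digit shown.

| $\rho$ | $e$ | $E[\Delta^{(1)}]$ | $E[\Delta^{(2)}]$ | $E[\Delta^{(3)}]$ |
|---|---|---|---|---|
| 0.5 | 0.04 | 1.5839 | 0.7971 | 0.5319 |
| 1.0 | 0.10 | 2.2817 | 1.1528 | 0.7685 |

### 5.2 Impact of the Preemption Policy on Dependence

Take two Poisson sources of rate $1/2$, unit service times, no errors and global preemption. Put $\kappa=\frac12\exp(-1)$. Equation (14) gives $v=1$ on $[0,1]$ and
$$
v'(y)=-\kappa\, v(y-1)\sum_n1\{y<x_n\},\qquad y>1 .
$$
By (15), $\Pr\{\boldsymbol\Delta>\mathbf x\}=v(\max_nx_n)$.

| $\mathbf x$ | $\Pr\{\boldsymbol\Delta>\mathbf x\}$ | Product of marginals |
|---|---|---|
| $(2,2)$ | $1-2\kappa\approx0.632$ | $0.666$ |
| $(2,3)$ | $1-3\kappa+\kappa^2\approx0.482$ | $0.530$ |
| $(3,3)$ | $1-4\kappa+2\kappa^2\approx0.332$ | $0.421$ |

The negative dependence in this table is an instance of the following result.

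**Theorem 2.** *Let the arrivals be Poisson, and let $\mathcal S$ contain at least two sources.*

*(i) Suppose that $P_{mn}\equiv1$ for all $m$ and all $n\in\mathcal S$. Then $(\Delta^{(n)})_{n\in\mathcal S}$ is negatively associated, whatever the service laws, the errors and the other entries of $\mathbf P(\cdot)$.*

*(ii) Suppose that $\mathbf P$ is constant and $P_{mn}<1$ for some $m$ and some $n\in\mathcal S$. Then, for any positive arrival rates, there is a common, bounded, error-free service law for which these ages are not negatively associated.*

*Proof.* *(i)* Mark each arrival with its source, its time $\Theta$, its error outcome and a uniform variable that serves as its preemption coin. A packet from $\mathcal S$ arriving at $t$ always enters service. Whether it is successful is therefore determined by the marked points in its own interval $[t,t+\Theta]$. By (5), and since ties have probability zero, the intervals of distinct successful packets are almost surely disjoint.

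Fix $T>0$. The truncated ages $\min(\Delta^{(n)}(0),T)$, $n\in\mathcal S$, are functions of the marked points in $[-T,0]$. Let $\mathcal A$ and $\mathcal A'$ be decreasing events of the truncated ages of two disjoint subsets of $\mathcal S$. Cut $[-T,0]$ into $d$ equal slots, and generate the content of each slot from its own uniform variable.

Suppose both events occur. For each source in $\mathcal S$ whose age is below $T$, take the interval of the packet that determines this age. If the slots meeting that interval are kept fixed, no change in the other slots can increase the truncated age. The slots obtained in this way from the first subset thus force $\mathcal A$, and those from the second force $\mathcal A'$.

The intervals are disjoint, compact and finite in number. Hence the two families of slots are disjoint for all large $d$. By (4) and Fatou's lemma,
$$
\Pr(\mathcal A\cap\mathcal A')\le\Pr(\mathcal A)\Pr(\mathcal A').
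$$
The ages are finite, so letting $T\to\infty$ completes the proof of (i).

*(ii)* Let $\Theta$ equal $\epsilon$ or $1$, each with probability $1/2$, where $\epsilon<1$. An arrival with no other arrival in the preceding unit of time finds the server idle. Thus $\nu_m\ge\lambda_me^{-\lambda}$.

A source-$m$ packet is in service at time $0$ if it started in $(-1,0)$, has $\Theta=1$, and was followed by no arrival before $0$. This event has probability at least $\nu_me^{-\lambda}/2$. Since Poisson arrivals see time averages,
$$
\nu_n\le(1-\delta)\lambda_n,\qquad \delta=\tfrac12(1-P_{mn})\lambda_me^{-2\lambda}>0 .
$$
Note that $\delta$ does not depend on $\epsilon$.

Choose $n'\in\mathcal S\setminus\{n\}$ and $2\epsilon<x<1$. The event $\Delta^{(l)}\le x$ requires a source-$l$ start in $[-x,0]$ with $\Theta=\epsilon$. Hence $\Pr\{\Delta^{(l)}\le x\}\le\nu_lx/2$.

On the other hand, both $\Delta^{(n)}$ and $\Delta^{(n')}$ are at most $x$ if the last two arrivals before $0$ satisfy the following conditions:

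- they lie in $[-x,-\epsilon)$ and are more than $\epsilon$ apart;
- they come from $n$ and $n'$, in either order, and both have $\Theta=\epsilon$;
- the earlier one enters service.

The admissible pairs of times have area $(x-2\epsilon)^2/2$. By (2), this event has probability at least
$$
\tfrac18(\nu_n\lambda_{n'}+\nu_{n'}\lambda_n)(x-2\epsilon)^2e^{-\lambda x}.
$$
Using $\nu_{n'}\le\lambda_{n'}$, we obtain
$$
\frac{\Pr\{\Delta^{(n)}\le x,\ \Delta^{(n')}\le x\}}{\Pr\{\Delta^{(n)}\le x\}\Pr\{\Delta^{(n')}\le x\}}\ge\Big(1+\frac\delta2\Big)\Big(1-\frac{2\epsilon}x\Big)^2e^{-\lambda x}.
$$
For $\epsilon=x^2$ and small $x$, the right side exceeds one. Two decreasing events are then positively correlated. ∎

As an application, take Poisson arrivals and global preemption, and let $p_n=\Pr\{\Delta^{(n)}>x_n\}$. Theorem 2(i) gives
$$
1-\prod_n(1-p_n)\le\Pr\{\Delta^{(n)}>x_n\text{ for some }n\}\le\min\Big(1,\sum_np_n\Big).
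$$
The two bounds differ by a factor of at most $1/(1-\exp(-1))<1.59$, for every $N$ and all service laws.

### 5.3 Impact of the Preemption Policy on the Tails

In the model of [4], age tails always decay exponentially. This need not hold in our model. We return to semi-Markov arrivals and let $\psi$ be the tail (3) of the stationary wait for the next service start. The proof below follows the standard single-big-jump method [24].

**Theorem 3.** *Assume (A1)–(A3).*

*(i) The variable $\max_n\Delta^{(n)}$ has a finite exponential moment if and only if $\psi(x)=O(e^{-\epsilon x})$ for some $\epsilon>0$.*

*(ii) If $\psi$ is the tail of a subexponential law, then as $x\to\infty$,*
$$
\Pr\{\min_n\Delta^{(n)}>x\}\sim\Pr\{\max_n\Delta^{(n)}>x\}\sim\psi(x).
$$

*Proof.* If no service starts in $[-x,0]$, then every age exceeds $x$. Hence
$$
\Pr\{\min_n\Delta^{(n)}>x\}\ge\psi(x). \tag{19}
$$
This gives the necessity in (i) and the lower bound in (ii).

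For the upper bounds, only recurrent types matter, and for these $\nu_i>0$. By (3),
$$
\nu_i\,{\Pr}_i\{t_1>x\}\le\psi(x-1)-\psi(x),\qquad x\ge1 . \tag{20}
$$
Group the steps of the start process into blocks of $k$ steps. Call a block *good* if it contains a successful packet of every source, and *bad* otherwise. By (A2) and (A3), we can fix $k$ and $q\in(0,1)$ such that each block, given the past, is bad with probability at most $q$.

Given the past, the length $V$ of a block is stochastically dominated by a sum of $k$ independent variables with tail $\max_i\Pr_i\{t_1>x\}$. Let $\phi$ be the tail of this sum. Let $Y,Y_1,Y_2,\dots$ be i.i.d. with tail $\min(1,\phi/q)$. Given the past, we have
$$
\Pr\{V>x\}\le\Pr\{Y>x\},\qquad \Pr\{V>x,\ \text{bad}\}\le\min(q,\phi(x))=q\Pr\{Y>x\}.
$$
For every nonnegative increasing function $F$, it follows that
$$
E[F(V)\mid\text{past}]\le E[F(Y)],\qquad E[F(V)1\{\text{bad}\}\mid\text{past}]\le q\,E[F(Y)] .
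$$

Let $U$ be the time from a start to the end of the first good block. Condition backward through the blocks, using the first inequality for the last block and the second for the earlier ones. This yields
$$
\max_i{\Pr}_i\{U>x\}\le\sum_{j\ge1}q^{j-1}\Pr\{Y_1+\dots+Y_j>x\}. \tag{21}
$$

In the stationary system, let $R$ be the first start after time $0$. It has the continuous tail $\psi$. By time $R+U$, every source has had a packet that started after $0$ and was received. Let $U^*$ be independent of $R$, with tail equal to the left side of (21). Observing the ages at time $x$ gives
$$
\Pr\{\max_n\Delta^{(n)}>x\}\le\Pr\{R+U^*>x\}. \tag{22}
$$

Suppose that $\psi$ decays exponentially. By (20), so does the tail of $Y$. Choose $\epsilon>0$ with $qE[e^{\epsilon Y}]<1$. By Markov's inequality, the right side of (21) is $O(e^{-\epsilon x})$. Now (22) proves (i).

Suppose instead that $\psi$ is subexponential. By (20), (S1) and (S2), the tail of $Y$ is $o(\psi)$, and so is each term in (21). By (S3), with $q(1+\epsilon)<1$, dominated convergence shows that the whole sum is $o(\psi)$. By (S2), the right side of (22) is then asymptotic to $\psi(x)$. Together with (19), this proves (ii). ∎

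For illustration, take Poisson arrivals and a constant matrix $\mathbf P$. If every row of $\mathbf P$ has a positive entry, each packet is preempted at a positive rate. All ages then have exponentially bounded tails, even if the service times have infinite means.

Suppose instead that row $m$ is the only zero row, and that $B_m((x,\infty))\sim Cx^{-a}$ with $a>1$. Then
$$
\psi(x)\sim\frac{\nu_mC}{a-1}\,x^{1-a}.
$$
By Theorem 3(ii), the age of every source has this same power tail. Given that one age exceeds $x$, all of them do with probability tending to one.

## 6 Conclusions

We extended the per-source AoI and PAoI distributions of [4] to the joint law of all ages, at arbitrary and at peak instants. Under (A1)–(A3), the result holds for finite-state semi-Markov arrivals, general service laws with errors, and preemption that depends on the elapsed service time. For Poisson arrivals it requires only one scalar integral equation.

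The preemption policy also shapes the dependence between the ages. Poisson sources that always preempt have negatively associated ages, whereas one non-preemptible source with a power-law service time can make all ages large together.

A superposition of independent renewal sources with non-phase-type interarrival times is in general not a finite-state semi-Markov process. That case is not covered by our results.
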